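# High-Order Convergence of Shape-Preserving Value Function Iteration in Smooth Concave Problems with One Continuous State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Judd and Solnick showed that value function iteration with shape-preserving splines eventually stays near the value function. We sharpen this for concave problems with one continuous state, finitely many shocks, an interior optimal policy, and $C^2$ payoff and value functions with nonvanishing curvature. For every discount factor and every sufficiently fine quasi-uniform mesh, iteration with a concavity-preserving cubic Hermite spline converges geometrically to a unique limit from every continuous concave initial guess. If the value function is $C^4$, the error is $O(h^4)$ in the mesh size $h$. Splines of higher degree, fitted at enough points per cell, attain any order that the smoothness of the value function allows.

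Smooth approximation is attractive in dynamic programming because a smooth value function can be represented accurately with few nodes. It is harder to show that this accuracy survives value function iteration, in which each approximation supplies the data for the next.

Judd and Solnick (1994) proposed shape preservation as the remedy. Their main result, Theorem 11, concerns monotone problems. It traps the iterates between two step-function schemes, and so within $O(h)$ of the value function. It does not assert that the iteration converges on a fixed mesh, and it guarantees no more accuracy than step functions have.

Santos and Vigo-Aguiar (1998) proved that piecewise linear interpolation has errors $O(h^2)$ in the value and $O(h)$ in the policy for smooth, strongly concave problems with interior solutions. Gordon (1995) and Stachurski (2008) obtained convergence for nonexpansive approximations, a class limited to second order (Section 3.2). Cai and Judd (2013, 2015) developed shape-preserving and Hermite methods and demonstrated their accuracy numerically. Bauer, Grüne and Semmler (2006) documented stability problems with cubic splines. Warin (2013) proved convergence of truncated high-order interpolation for continuous-time problems, at a rate no better than that of linear interpolation.

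We prove that a local shape-preserving scheme can be both globally convergent and accurate to its full order. The setting is a concave problem with one continuous state, under the smoothness and interiority assumptions of Section 1, on a fine quasi-uniform mesh. With one maximization per node and a $C^4$ value function, the errors are $O(h^4)$ in the value and $O(h^3)$ in the policy. The scheme does not depend on the discount factor, and the problem may be deterministic. We know of no earlier result of this kind. Our assumptions are of the type used by Santos and Vigo-Aguiar, though they allow several states, and are stronger than those of Judd and Solnick.

Several ingredients are borrowed. The concave interpolant of least total curvature is classical (Hornung, 1980; Irvine, Marin and Smith, 1986), and Judd and Solnick mention total curvature as a criterion for placing knots. Goodrich, Hagstrom and Lorenz (2006) and Kashiwabara and Takemura (2024) used the orthogonality of Hermite interpolation to prove stability for linear transport over a finite horizon. The latter also combine a function and its second derivative in one norm, as we do. That Riccati maps contract curvature errors is familiar from linear-quadratic theory (Bougerol, 1993). The new step is a localized norm in which the nonlinear Bellman step and the interpolation together contract curvature errors, even large ones. Concavity of the iterates is what makes this estimate work.

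We first state the problem and an example. We then construct the splines, derive error bounds, and prove the convergence theorem, Theorem 9. Finally, we verify its assumptions for the growth model computed by Judd and Solnick.

## 1. Concave Dynamic Programming Problems

The state is a pair $(x,\theta)$, where $x\in X=[\underline x,\bar x]$ and $\theta$ follows a finite Markov chain with transition matrix $P$. The controller chooses the next state $y\in X$ and receives $r(x,y,\theta)$. Infeasible choices have payoff $-\infty$. For $0<\beta<1$, the Bellman operator is

$$(TV)(x,\theta)=\max_{y\in X}\{r(x,y,\theta)+\beta PV(y,\theta)\},\qquad PV(y,\theta)=\sum_{\theta'}P(\theta,\theta')V(y,\theta').$$

We usually suppress $\theta$. Derivatives and concavity refer to the continuous variables, and $\|\cdot\|$ is the supremum norm over all arguments. We write $C^{1,1}$ for functions with a Lipschitz derivative.

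**(A1)** The payoff is concave and upper semicontinuous in $(x,y)$. For each $(x,\theta)$ it is finite for some $y$.

Let $\mathcal V$ be the set of continuous concave functions. A finite, upper semicontinuous, concave function on $X$ is continuous. Hence $T$ maps $\mathcal V$ into itself. It is a contraction of modulus $\beta$, and its fixed point is the value function $V^*$.

**(A2)** $V^*$ is $C^2$ on $X$, and $a\equiv-V^{*\prime\prime}>0$.

The optimal policy $g(x,\theta)$ is then unique. Its graph is closed, so it is continuous.

**(A3)** The policy $g$ takes values in the interior of $X$. In a neighborhood of its graph in $X\times X$, the payoff is finite and $C^2$, with $r_{yy}<0$.

These assumptions hold throughout. Define

$$A=-r_{xx},\qquad B=r_{xy},\qquad D=-r_{yy},\qquad w=\beta Pa .$$

In the next lemma they are evaluated at $y=g(x,\theta)$.

**Lemma 1.** *The policy is $C^1$, and its slope $\rho=g'$ satisfies*

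$$\rho=\frac{B}{D+w},\qquad a=A-B\rho,\qquad \frac{|\rho B|\,w}{D}\le a. \tag{1}$$

*Moreover, $\lambda\equiv\max_{x,\theta}\rho^2w/a$ satisfies $\lambda<1$ and $\lambda\le\max_{x,\theta}B^2/(AD)$.*

**Proof.** The two identities follow by differentiating the first-order condition $r_y+\beta PV^{*\prime}=0$ and the envelope formula $V^{*\prime}=r_x$. Concavity gives $B^2\le AD$, so

$$\frac{|\rho B|w}{D}=\frac{B^2}{D}-\frac{B^2}{D+w}\le a.$$

Multiplying by $D/(D+w)$ gives $\rho^2w/a\le D/(D+w)<1$, and compactness gives $\lambda<1$. Finally,

$$a-\rho^2w=A-\frac{B^2(D+2w)}{(D+w)^2}\ge A-\frac{B^2}{D}\ge0.$$

Dividing by $a\le A$ proves the last claim. ■

## 2. An Accumulation Problem

The standard example has wealth $x$, gross income $F(x,\theta)$ and utility $u$, so that

$$r(x,y,\theta)=u(F(x,\theta)-y).$$

Here $D=-u''$, $B=-u''F'$ and $A-B^2/D=-u'F''$.

For instance, let $u=\log$ and $F=\theta x^\alpha$, with $\theta>0$ and $0<\alpha<1$. Then $g=\alpha\beta\theta x^\alpha$, and $V^*$ is $\frac{\alpha}{1-\alpha\beta}\log x$ plus a function of $\theta$. The assumptions hold on any compact interval $X\subset(0,\infty)$ that $g$ maps into its interior. Section 4 treats models without a closed-form solution.

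## 3. Solution Methods

### 3.1. Value Function Iteration on a Mesh

Divide $X$ into *cells* by nodes $\underline x=x_0<\dots<x_J=\bar x$. Let $h$ be the greatest cell length. We assume the mesh is quasi-uniform: every cell has length at least $h/\kappa$, for a fixed $\kappa$.

Given an interpolation scheme $S$, applied separately for each $\theta$, we compute

$$V_{n+1}=STV_n,\qquad V_0\in\mathcal V .$$

The scheme uses values and slopes of $TV_n$ at finitely many points. Maximizations are taken to be exact. When $r$ is smooth at the optimum, the envelope formula supplies the slope without a further maximization. At a kink we use the right derivative, and at the ends of $X$ the one-sided derivative.

### 3.2. The Limits of Nonexpansive Approximations

The usual convergence proof, when it is to work for every $\beta$, requires $S$ to be nonexpansive in the supremum norm. A standard argument shows the cost of this requirement.

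Suppose such a scheme reproduces constants and uses only values and slopes at the nodes. Comparing $f$ with the constant $\min f$ gives $Sf\le\max f$. Now let $f(x)=-(x-c)^2$, where $c$ is the midpoint of a longest cell. There are concave $C^1$ functions with the same data and with maximum arbitrarily close to $-h^2/4$. Therefore $\|Sf-f\|\ge h^2/4$, even though $f$ is quadratic. Higher order calls for a different argument.

### 3.3. Approximation Methods

Fix a degree $p\ge3$. Divide each cell into $m\ge1$ equal subcells, and take values and slopes at their endpoints. The basic case is $p=3$, $m=1$.

Let $c_p$ be the maximum of $\|\nu''\|_{L^2(0,1)}/\|\nu\|_{L^2(0,1)}$ over nonzero polynomials of degree at most $p-2$, and put $\sigma=c_p/(\pi m)^2$. We require

$$\sigma^2<1-\sqrt\lambda. \tag{2}$$

Since $c_3=0$, *this condition always holds for cubics*. For $p>3$ it holds when $m$ is large, independently of $h$. Put $\Lambda=(1-\sigma^2)^{-1/2}$. By (2), we can fix $q$ with

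$$\max\{\beta,\Lambda\lambda^{1/4}\}<q<1. \tag{3}$$

From now on, constants $C$, bounds written with $o(\cdot)$ as $h\to0$, and the threshold implicit in "small $h$" may depend on the problem and on $p,m,\kappa,q$. They do not depend on the particular mesh, on $n$, or on $V_0$. The $L^2$ norm on a single cell is written $\|\cdot\|_2$.

**The Linear Scheme.** On a cell, let $Hf$ be the piecewise cubic Hermite interpolant of $f$ on the subcells. Let $E$ be the orthogonal projection in $L^2$ onto functions that are affine on each subcell. Integration by parts gives $(Hf)''=Ef''$ for $f\in C^{1,1}$.

If $\nu$ is a polynomial of degree at most $p-2$, two applications of Poincaré's inequality on each subcell give $\|\nu-E\nu\|_2\le\sigma\|\nu\|_2$. Consequently

$$\|\nu\|_2\le\Lambda\|E\nu\|_2. \tag{4}$$

There is thus a unique such $\nu$ minimizing $\|E\nu-(Hf)''\|_2$. Define $\Pi f$ on the cell to have second derivative $\nu$ and the value and slope of $f$ at the left endpoint.

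The normal equations show that $\nu-(Hf)''$ is orthogonal to affine functions. Hence $\Pi f$ also matches the value and slope at the right endpoint. For $p=3$, it is the ordinary cubic Hermite interpolant.

The map $\Pi$ is a linear projection onto the space $\mathcal S$ of $C^1$ piecewise polynomials of degree at most $p$ on the mesh. Write $\|f\|_h=\|f\|+h\|f'\|$. Scaling to the unit interval gives, cell by cell,

$$\|\Pi f\|_h\le C\|f\|_h,\qquad h\|d'\|+h^2\|d''\|\le C\|d\|,\qquad \|d''-c\|\le Ch^{-1/2}\|d''-c\|_2 \tag{5}$$

for $f\in C^1$, $d\in\mathcal S$ and constants $c$.

**The Shape-Preserving Scheme.** On a cell $[x_i,x_i+\Delta]$, let $s_0,s_1$ be the endpoint slopes and $\bar s$ the slope of the chord. If a slope is infinite, let $Sf$ be the chord. Otherwise use the first rule that applies.

1. If $\Pi f$ is concave on the cell, let $Sf=\Pi f$.

2. If $s_0>\bar s>s_1$, put $\tau=(\bar s-s_1)/(s_0-s_1)$ and $t=(x-x_i)/\Delta$. Let $Sf$ have the given value and slope at $x_i$, and let $-(Sf)''=(s_0-s_1)\psi_\tau(t)/\Delta$, where
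$$\psi_\tau(t)=\begin{cases}\frac{2}{3\tau}\left(1-\frac{t}{3\tau}\right)_+, & \tau<\frac13,\\[2pt] 1+12(\tau-\frac12)(t-\frac12), & \frac13\le\tau\le\frac23,\\[2pt] \psi_{1-\tau}(1-t), & \tau>\frac23.\end{cases}$$

3. Let $Sf$ be the chord.

The function $\psi_\tau$ is a probability density on $[0,1]$ with mean $\tau$. Its mass and mean ensure that rule 2 matches the slope and value at the right endpoint. The result is a concave cubic spline with at most one added knot.

**Lemma 2.** *(i) If $f\in\mathcal V$, then $Sf\in\mathcal V$ and $Sf=f$ at the nodes. If $f$ is also nondecreasing, so is $Sf$.*

*(ii) Let $f\in C^{1,1}$. Let $\tilde f=\Pi f$, or let $f$ be concave and $\tilde f=Sf$. Then $\tilde f$ is $C^1$, and on each cell, for every constant $c$,*

$$\|\tilde f''-c\|_2\le\Lambda\|f''-c\|_2,\qquad |\tilde f-f|\le Ch^{3/2}\|f''-c\|_2,\qquad \|\tilde f''\|\le C\|f''\|. \tag{6}$$

**Proof.** (i) Each piece is concave. At an interior node, the slope of the left piece is at least the given slope, and that of the right piece is at most the given slope. So $Sf$ is concave. If $f$ is nondecreasing, the slope of $Sf$ at $\bar x$ is nonnegative.

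(ii) For $\Pi$, the function $E\nu$ is an orthogonal projection of $Ef''$. Thus (4) gives $\|\nu\|_2\le\Lambda\|f''\|_2$. Since $\Pi$ reproduces quadratics, the first bound follows. The third follows from (5).

Suppose $f$ is concave and rule 1 fails. Then $f$ is not affine on the cell, so rule 2 applies. Put $\mu=-f''\ge0$ and $\tilde\mu=-(Sf)''$. These have the same integrals against affine functions, and $\tilde\mu=\phi_+$ for an affine $\phi$. Hence

$$\int\tilde\mu^2=\int\tilde\mu\phi=\int\mu\phi\le\int\mu\tilde\mu,$$

and $\|\tilde\mu\|_2\le\|\mu\|_2$. As $\int\tilde\mu=\int\mu$, the first bound follows. Also, both $\tau$ and $1-\tau$ are at least $(s_0-s_1)/(2\Delta\|\mu\|)$. The formula for $\psi_\tau$ then gives $\tilde\mu\le2\|\mu\|$.

In both cases $\tilde f-f$ vanishes at the ends of the cell, so $|\tilde f-f|\le h^{3/2}\|\tilde f''-f''\|_2$. This gives the second bound. ■

Taking $f=V^*$, with $c$ a value of $V^{*\prime\prime}$ on the cell, we obtain from (5) and (6)

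$$\|\Pi V^*-V^*\|=o(h^2),\qquad \|(\Pi V^*-V^*)''\|=o(1). \tag{7}$$

### 3.4. Error Bounds from Concavity

We first show that concavity brings the iterates within $O(h^2)$ of $V^*$. The envelope argument in the next lemma is in the manner of Benveniste and Scheinkman (1979).

**Lemma 3.** *There are $\epsilon_0\in(0,1]$ and $C_0$ with the following properties. If $V\in\mathcal V$ and $\|V-V^*\|\le\epsilon_0$, the maximizer $g_V$ defining $TV$ is unique, interior and Lipschitz, and $TV\in C^{1,1}$. Moreover,*

$$\|g_V-g\|\le C_0\|V-V^*\|^{1/2},\qquad (TV)'(x)=r_x(x,g_V(x)),\qquad \|g_V'\|+\|(TV)''\|\le C .$$

*If $U,V$ are two such functions and both are $C^{1,1}$, then*

$$g_U-g_V=\frac{\beta P(U-V)'(g_U)}{\bar D+\bar v},\qquad (TU-TV)'=\bar B\,(g_U-g_V). \tag{8}$$

*Here $\bar B,\bar D,\bar v$ are the averages of $B(x,\cdot)$, $D(x,\cdot)$ and $-\beta PV''$ between $g_V(x)$ and $g_U(x)$. If these points coincide, we use the values of $B,D,w$ there.*

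**Proof.** Choose $b>0$ so that on the tube $|y-g(x)|\le2b$ the choice $y$ is interior, $r$ is $C^2$, and $D$ is bounded away from zero. The objective $r+\beta PV^*$ is strongly concave in $y$. Any maximizer $y$ for $V$ therefore satisfies

$$\tfrac12(\min w)(y-g(x))^2\le2\|V-V^*\|.$$

This gives $C_0$. Choose $\epsilon_0$ with $C_0\sqrt{\epsilon_0}\le b$.

Let $y_1,y_2$ be maximizers at states $z_1,z_2$ so close that the segment joining $(z_1,y_1)$ to $(z_2,y_2)$ lies in the tube. The numbers $-r_y(z_i,y_i)$ are supergradients of the concave function $\beta PV$ at $y_i$. Therefore

$$\big(r_y(z_2,y_2)-r_y(z_1,y_1)\big)(y_2-y_1)\ge0.$$

It follows that $|y_2-y_1|\le(\max|B|/\min D)|z_2-z_1|$, with the extrema taken over the tube. This proves uniqueness and the Lipschitz bound. The inequalities

$$r(z_2,y_1)-r(z_1,y_1)\le TV(z_2)-TV(z_1)\le r(z_2,y_2)-r(z_1,y_2)$$

give the formula for $(TV)'$, and hence the bound on $(TV)''$. To obtain (8), subtract the first-order conditions for $U$ and $V$, and then their envelope formulas. ■

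Write $e_n=V_n-V^*$ and $G=1+\|e_0\|$.

**Theorem 4.** *There is $C_1$ such that, for small $h$, every $V_0\in\mathcal V$ and every $n$,*

$$\|e_n\|\le C_1(q^nG+h^2).$$

**Proof.** We claim that for $f\in\mathcal V$,

$$\|Sf-V^*\|\le(1+Ch)\|f-V^*\|+Ch. \tag{9}$$

On $[x_i,x_{i+1}]$, concavity gives $Sf\ge\min\{f(x_i),f(x_{i+1})\}$. For small $h$, the cell is at distance at least $|X|/4$ from one end of $X$, say $\bar x$. Concavity then also gives

$$Sf(x)\le f(x_{i+1})+h\,\frac{|f(x_{i+1})-f(\bar x)|}{\bar x-x_{i+1}}.$$

Since $V^*$ is Lipschitz, these bounds imply (9).

For small $h$ we have $\beta(1+Ch)\le q$, and (9) yields $\|e_n\|\le q^nG+\epsilon_0/2$. Let $n_0$ be the first index with $q^{n_0}G\le\epsilon_0/2$. For $n<n_0$ we have $\|e_n\|\le2q^nG$.

For $n\ge n_0$, Lemma 3 applies to $V_n$, and (6) gives $\|e_{n+1}\|\le\beta\|e_n\|+Ch^2$. Thus $\|e_n\|\le q^{n-n_0}\epsilon_0+Ch^2$. The theorem follows because $\epsilon_0<2q^{n_0-1}G$. ■

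Take $h<1$, and let $n_1$ be the first index with $q^{n_1}G\le h^2$. Then

$$h^2<q^{n_1-1}G. \tag{10}$$

By Lemmas 2 and 3 and Theorem 4, there is a constant $M$ such that, for small $h$, every $V_n$ with $n>n_1$ belongs to

$$\mathcal G=\{V\in\mathcal V:\ V\text{ is }C^1\text{ and piecewise polynomial},\ \|V''\|\le M,\ \|V-V^*\|\le2C_1h^2\}.$$

For $V\in\mathcal G$ we have $\|g_V-g\|\le Lh$, where $L=1+C_0\sqrt{2C_1}$.

### 3.5. Convergence at Full Order

A function in $\mathcal G$ can still have curvature errors of order one. We now show that the iteration removes them.

**A Norm for Curvature Errors.** Choose $\gamma_1,\gamma$ with $\Lambda^2\sqrt\lambda<\gamma_1<\gamma<q^2$. Then choose $K\ge1$, and after it $R\ge1$, so that

$$\Lambda^2\sqrt\lambda\left(1+\frac{(2L+2)\sqrt{\max w}}{K}\right)<\gamma_1,\qquad \gamma_1\left(1+\frac{K\sqrt{\max a}}{R\min a}\right)\le\gamma. \tag{11}$$

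A *block* is a union of consecutive cells. It is *short* if its length is at most $3Rh$. For $d\in C^{1,1}$ and a block $I$, define

$$Q(d;I,\theta)=\int_I\frac{d''(x,\theta)^2}{a(x,\theta)}\,dx,\qquad W(I,\theta)=\int_Ia(x,\theta)\,dx+Kh\max_{x\in I}\sqrt{a(x,\theta)},$$

and

$$[d]^2=\max_{I,\theta}\frac{Q(d;I,\theta)}{W(I,\theta)}.$$

Then $[\,\cdot\,]$ is a seminorm and $[d]\le C\|d''\|$. By (5), $\|d''\|\le C[d]$ for $d\in\mathcal S$. The second term in $W$ allows for the spreading of errors into nearby cells.

Fix $\theta$ and a short block $I$ with left endpoint $\xi$. Put $y_0=g(\xi,\theta)$, and let $a_0,\rho_0,w_0,A_0,B_0,D_0$ be the quantities of Lemma 1 at $(\xi,\theta)$. Let $I^+$ be the smallest block containing all points of $X$ within $Lh$ of $g(I,\theta)$. Then

$$|I^+|\le|\rho_0||I|+(2L+2)h+o(h).$$

Define

$$\bar Q(d;I,\theta)=\beta|\rho_0|\sum_{\theta'}P(\theta,\theta')\,Q(d;I^+,\theta').$$

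Note that $\bar Q\le Ch[d]^2$. The Cauchy–Schwarz inequality gives $(\beta Pd'')^2\le w\,\beta P(d''^2/a)$. Since $w=w_0+o(1)$ on $I^+$,

$$|\rho_0|\int_{I^+}(\beta Pd'')^2\,dy\le w_0\,\bar Q(d;I,\theta)+o(h)\|d''\|^2. \tag{12}$$

**Lemma 5.** *Let $h$ be small, $d,\tilde d\in C^{1,1}$ and $\epsilon\ge0$. Suppose that*

$$Q(\tilde d;I,\theta)\le\Lambda^2\bar Q(d;I,\theta)+\epsilon h$$

*for all $\theta$ and all short $I$. Then $[\tilde d]^2\le\gamma[d]^2+C\epsilon$.*

**Proof.** Let $I$ be short. Jensen's inequality gives $\beta\sum_{\theta'}P(\theta,\theta')\sqrt{a(y_0,\theta')}\le\sqrt{w_0}$. Using the continuity of $a$ and the bound $\rho_0^2w_0\le\lambda a_0$, we find

$$\begin{aligned}\beta|\rho_0|\sum_{\theta'}P(\theta,\theta')W(I^+,\theta')&\le|\rho_0|w_0|I^+|+Kh|\rho_0|\sqrt{w_0}+o(h)\\&\le\lambda a_0|I|+\sqrt{\lambda a_0}\,\big(K+(2L+2)\sqrt{w_0}\big)h+o(h).\end{aligned}$$

Now $W(I,\theta)=a_0|I|+Kh\sqrt{a_0}+o(h)$ and $W(I,\theta)\ge h/C$. By the first inequality in (11), the last line is at most $\Lambda^{-2}\gamma_1W(I,\theta)$ for small $h$. Hence

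$$Q(\tilde d;I,\theta)\le(\gamma_1[d]^2+C\epsilon)\,W(I,\theta).$$

Any other block $I$ can be cut into short blocks of length at least $Rh$. There are at most $|I|/(Rh)$ of them, so their weights $W$ sum to at most

$$\int_Ia+\frac{K|I|\sqrt{\max a}}{R}\le\frac{\gamma}{\gamma_1}W(I,\theta).$$

Since $Q$ is additive over these blocks, the result follows. ■

**The Bellman Step.** The next estimate is the main one. It does not assume that the curvature error is small.

**Lemma 6.** *Uniformly over $V\in\mathcal G$, $\theta$ and short blocks $I$,*

$$\frac1{a_0}\int_I\big((TV)''+a_0\big)^2dx\le\bar Q(V-V^*;I,\theta)+o(h).$$

**Proof.** Put $e=V-V^*$ and $v=-\beta PV''$, using one-sided values at the knots. Then $0\le v\le M$ and $\beta Pe''=w-v$. Let a tilde denote evaluation at $(x,g_V(x))$. On $I$, the functions $\tilde A,\tilde B,\tilde D$ and $w(g_V)$ differ from $A_0,B_0,D_0$ and $w_0$ by $o(1)$.

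Differentiating the first-order condition and the envelope formula gives, almost everywhere,

$$\big(\tilde D+v(g_V)\big)g_V'=\tilde B,\qquad (TV)''=-\tilde A+\tilde Bg_V'. \tag{13}$$

The knots cause no difficulty. On the set where $g_V$ is a knot, the Lipschitz functions $g_V$ and $PV'\circ g_V$ take finitely many values, so both have derivative zero almost everywhere on that set.

By (1) and (13),

$$\begin{aligned}(TV)''+a_0&=B_0(g_V'-\rho_0)+o(1)\\&=\rho_0\big((D_0+w_0)g_V'-B_0\big)+o(1)\\&=\rho_0\,(\beta Pe'')(g_V)\,g_V'+o(1).\end{aligned}$$

All the factors are bounded, so

$$\int_I\big((TV)''+a_0\big)^2dx=\rho_0^2\int_I\big(\beta Pe''(g_V)\big)^2g_V'^2\,dx+o(h). \tag{14}$$

If $\tilde B$ vanishes somewhere on $I$, then $\rho_0=o(1)$ and we are done. Otherwise (13) shows that $g_V$ is monotone on $I$. Because $V$ is concave, $v\ge0$, and (13) also gives

$$|g_V'|\le|B_0|/D_0+o(1).$$

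Apply this bound to one factor $|g_V'|$ in (14), and use the other to change variables. Since $g_V(I)\subset I^+$, the right side of (14) is at most

$$\frac{\rho_0^2|B_0|}{D_0}\int_{I^+}(\beta Pe'')^2dy+o(h)\le\frac{|\rho_0B_0|w_0}{D_0}\,\bar Q(e;I,\theta)+o(h),$$

by (12). The last coefficient is at most $a_0$, by (1). ■

For $\delta>0$, define

$$\mathcal B_\delta=\{V\in\mathcal S:\ \|V-V^*\|\le\delta h^2\}.$$

**Lemma 7.** *For each $\delta>0$ there are an integer $j$ and a threshold $h_\delta>0$, independent of the mesh and of $V_0$, such that*

$$V_n=\Pi TV_{n-1}\in\mathcal B_\delta\qquad\text{whenever } h\le h_\delta\text{ and } n\ge n_1+j.$$

**Proof.** Let $n>n_1$ and let $I$ be short. Since $\|V_{n+1}''\|\le M$,

$$Q(e_{n+1};I,\theta)=\frac1{a_0}\int_I(V_{n+1}''+a_0)^2+o(h)\le\Lambda^2\bar Q(e_n;I,\theta)+o(h).$$

Here we used (6) on each cell, with $c=-a_0$, and then Lemma 6. Lemma 5 now gives $[e_{n+1}]^2\le\gamma[e_n]^2+o(1)$. As $[e_{n_1+1}]\le C$, we obtain $[e_n]^2\le C\gamma^{n-n_1}+o(1)$.

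Applying Lemma 6 to a single cell gives

$$\|(TV_n)''+a_0\|_2\le h^{1/2}b_n,\qquad b_n=C\gamma^{(n-n_1)/2}+o(1).$$

By (5) and (6), it follows that

$$|(\Pi TV_n)''+a_0|\le Cb_n\ \text{ on each cell},\qquad \|e_{n+1}\|\le\beta\|e_n\|+Ch^2b_n.$$

Once $Cb_n<\min a$, the first bound shows that rule 1 applies on every cell. The second, starting from $\|e_{n_1+1}\|\le2C_1h^2$, gives $\|e_n\|\le h^2\big(Cq^{n-n_1}+o(1)\big)$. Take $j$ large and $h$ small. ■

**Contraction Near the Solution.** For $\eta>0$, define on $\mathcal S$ the norm

$$N(d)=[d]+\eta h^{-2}\|d\|.$$

By (5), the norms $h^2N(d)$, $\|d\|$ and $\|d\|_h$ are equivalent on $\mathcal S$, with constants independent of the mesh.

**Lemma 8.** *There are $\eta,\delta>0$ such that, for small $h$, we have $\Pi V^*\in\mathcal B_\delta\subset\mathcal V$ and*

$$N(\Pi TU-\Pi TV)\le q\,N(U-V)\qquad\text{for all }U,V\in\mathcal B_\delta.$$

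**Proof.** In this proof constants are independent of $\eta$ and of $\delta\le1$. By (7), $\Pi V^*\in\mathcal B_\delta$ for small $h$. For $V\in\mathcal B_\delta$, applying (5) to $V-\Pi V^*$ and using (7) gives

$$\|V''-V^{*\prime\prime}\|\le C\delta+o(1).$$

So $V$ is concave when $\delta$ and $h$ are small. Lemma 3 then gives $\|g_V-g\|\le C_0\sqrt\delta\,h$.

Put $d=U-V$, $\tilde d=\Pi(TU-TV)$ and $Z=h^{-2}\|d\|$. Let $\epsilon=\sqrt\delta+\omega(h)$, where $\omega(h)\to0$ dominates the $o(1)$ terms in this proof. On a short block $I$, define

$$\ell(x)=y_0+\rho_0(x-\xi),\qquad \varphi=\beta Pd\circ\ell.$$

Since $|\ell-g|=o(h)$ on $I$ and $g$ is interior, $\ell(I)\subset I^+$. Both $g_U$ and $g_V$ are within $C\epsilon h$ of $\ell$ on $I$.

We compare $TU-TV$ with $\varphi$. Optimality gives

$$\beta Pd(g_V)\le TU-TV\le\beta Pd(g_U),$$

so $|TU-TV-\varphi|\le C\epsilon h\|d'\|$. In (8), the ratio $\bar B/(\bar D+\bar v)$ is within $C\epsilon$ of $\rho_0$, so

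$$|(TU-TV-\varphi)'|\le C\epsilon(\|d'\|+h\|d''\|).$$

By (5), we conclude that on $I$

$$\tilde d=\Pi\varphi+\zeta,\qquad h^{-2}|\zeta|+|\zeta''|\le C\epsilon Z. \tag{15}$$

Both $d''$ and $(\Pi\varphi)''$ are bounded by $CZ$. Using (15), then (6) with $c=0$, and then (12), we obtain

$$\begin{aligned}Q(\tilde d;I,\theta)&\le\frac{\Lambda^2}{a_0}\int_I\varphi''^2\,dx+C\epsilon hZ^2\\&\le\frac{\Lambda^2|\rho_0|^3}{a_0}\int_{I^+}(\beta Pd'')^2dy+C\epsilon hZ^2\\&\le\Lambda^2\,\frac{\rho_0^2w_0}{a_0}\,\bar Q(d;I,\theta)+C\epsilon hZ^2.\end{aligned}$$

Since $\rho_0^2w_0\le a_0$, Lemma 5 yields

$$[\tilde d]\le\sqrt\gamma\,[d]+C\sqrt\epsilon\,Z.$$

Next, $|\varphi|\le\beta\|d\|$, and (6) gives $|\Pi\varphi-\varphi|\le Ch^2\|d''\|\le C_2h^2[d]$ for a constant $C_2$. Thus (15) implies

$$h^{-2}\|\tilde d\|\le(\beta+C\epsilon)Z+C_2[d].$$

Combining the two estimates,

$$N(\tilde d)\le(\sqrt\gamma+\eta C_2)[d]+\left(\beta+C\epsilon+\frac{C\sqrt\epsilon}{\eta}\right)\eta Z.$$

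Choose $\eta$ so that the first coefficient is below $q$. Then choose $\delta$ and the threshold for $h$ so that the second is below $q$. ■

We can now prove the main result.

**Theorem 9.** *Assume (A1)–(A3), with any $\beta\in(0,1)$. Let $p=3$ and $m=1$, or more generally let $p\ge3$ and $m$ satisfy (2). Fix $\kappa$, and let $q$ satisfy (3). There are $h_0>0$ and $C$ such that the following hold on every mesh with cell lengths in $[h/\kappa,h]$ and $h\le h_0$.*

*(i) The operator $ST$ has exactly one fixed point $\hat V$ in $\mathcal V$. It lies in $\mathcal S$, and for every $V_0\in\mathcal V$ and $n\ge0$,*

$$\|V_n-\hat V\|\le C\,(1+\|V_0-V^*\|)\,q^n.$$

*(ii) The fixed point is within a constant factor of the best spline on the mesh:*

$$\|\hat V-V^*\|_h\le C\min_{U\in\mathcal S}\|U-V^*\|_h.$$

*In particular, $\|\hat V-V^*\|=o(h^2)$.*

*(iii) If $V^*\in C^k$, where $2\le k\le p+1$, then the computed policy $\hat g=g_{\hat V}$ and value function satisfy*

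$$\|\hat V-V^*\|\le Ch^k,\qquad \|\hat g-g\|\le Ch^{k-1}.$$

*The expected discounted loss from following $\hat g$ forever is at most $Ch^{2k-2}$.*

**Proof.** (i) Take $\eta,\delta$ from Lemma 8 and $j$ from Lemma 7. From index $n_1+j$ on, the iterates lie in the closed set $\mathcal B_\delta$ and are generated by $\Pi T$. By Lemma 8 they converge to some $\hat V\in\mathcal B_\delta$ with $\Pi T\hat V=\hat V$. The same lemma shows that there is only one such point, so the limit does not depend on $V_0$.

Since $\Pi T\hat V=\hat V$ is concave, rule 1 gives $ST\hat V=\hat V$. Any fixed point of $ST$ in $\mathcal V$ generates a constant sequence, and so equals $\hat V$.

For $n\ge n_1+j$, Lemma 8 and the equivalence of norms give $\|V_n-\hat V\|\le Cq^{n-n_1-j}h^2$. For $n<n_1+j$, Theorem 4 gives $\|V_n-\hat V\|\le C(q^nG+h^2)$. By (10), both bounds are at most $Cq^nG$.

(ii) Put $U^*=\Pi V^*=\Pi TV^*$, which lies in $\mathcal B_\delta$. Then

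$$N(\hat V-U^*)\le q\,N(\hat V-U^*)+N\big(\Pi(TU^*-TV^*)\big).$$

The contraction property of $T$ and (8) give $\|TU^*-TV^*\|_h\le C\|U^*-V^*\|_h$. By (5) and the equivalence of norms,

$$\|\hat V-V^*\|_h\le C\|\Pi V^*-V^*\|_h. \tag{16}$$

As $\Pi$ is a projection onto $\mathcal S$ that is uniformly bounded in $\|\cdot\|_h$, the first claim follows. Comparing $V^*$ on each cell with its quadratic Taylor polynomial shows that the right side of (16) is $o(h^2)$.

(iii) The Taylor polynomial of degree $k-1$ bounds the right side of (16) by $Ch^k$. The policy bound then follows from (8). By the first-order condition at $g$,

$$0\le V^*(x)-r(x,\hat g(x))-\beta PV^*(\hat g(x))\le C\|\hat g-g\|^2.$$

Taking expectations along the path generated by $\hat g$ and summing with weights $\beta^t$ bounds the loss by $C\|\hat g-g\|^2/(1-\beta)$. ■

The order $p+1$ cannot be improved. Suppose $V^*\in C^{p+1}$ and its derivative of that order is nonzero somewhere. A difference of order $p+1$ within a nearby cell annihilates every element of $\mathcal S$, but for $V^*$ it has size at least $h^{p+1}/C$. So no element of $\mathcal S$ has error of smaller order.

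## 4. Application to the Accumulation Example

Judd and Solnick compute a deterministic model with isoelastic utility, $X=[0.4,1.6]$, and

$$F(x)=x+\frac{1-\beta}{\alpha\beta}x^\alpha,$$

whose steady state is $1$. The next result covers this model for all their parameter values.

**Theorem 10.** *Let $X\subset(0,\infty)$, and let $u,F$ be $C^\infty$ on $(0,\infty)$, with $u'>0>u''$, $u'(0+)=\infty$ and $F'>0>F''$. Suppose $F(x)>x$ on $X$, and $\beta F'(x^*)=1$ at an interior point $x^*$. Then the deterministic accumulation problem satisfies (A1)–(A3), and $V^*\in C^\infty$. Hence Theorem 9 holds with $k=p+1$.*

**Proof.** Extend $u$ by its limit at zero and by $-\infty$ to negative consumption. Then (A1) holds. The payoff is strictly concave where finite, so $V^*$ is strictly concave and $g$ is unique and continuous. Consumption $c=F(x)-g(x)$ is positive because $u'(0+)=\infty$. The envelope argument gives $V^{*\prime}(x)=u'(c)F'(x)$.

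If $x<x^*$ and $g(x)\le x$, optimality would imply

$$u'(c)\ge\beta V^{*\prime}(g(x))\ge\beta V^{*\prime}(x)=\beta F'(x)u'(c)>u'(c).$$

So $g(x)>x$ below $x^*$. In the same way $g(x)<x$ above $x^*$, and thus $g(x^*)=x^*$. The policy is nondecreasing, since $r_{xy}>0$ and the feasible set grows with $x$. Therefore $g$ is interior and all optimal paths converge monotonically to $x^*$. This proves (A3).

Since $B\ne0$, the Euler equation

$$r_y(x_{t-1},x_t)+\beta r_x(x_t,x_{t+1})=0$$

defines a local $C^\infty$ diffeomorphism $(x_{t-1},x_t)\mapsto(x_t,x_{t+1})$ near $(x^*,x^*)$. Its eigenvalues there are the roots of $\beta Bz^2-(D+\beta A)z+B$. This polynomial is positive at $0$ and equals $\beta u'F''<0$ at $1$, so the steady state is a saddle. By the stable manifold theorem, the points whose orbits remain nearby form the graph of a $C^\infty$ function. That function is $g$. Hence $g$ and $V^{*\prime}=r_x(x,g(x))$ are $C^\infty$ near $x^*$.

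If $V^*$ is $C^\infty$ near $g(x)$, the implicit function theorem applied to the first-order condition shows that $g$, and then $V^*$, is $C^\infty$ near $x$. Every path reaches a given neighborhood of $x^*$ in finitely many steps, so $V^*\in C^\infty(X)$. Finally,

$$a=A-\frac{B^2}{D+w}\ge A-\frac{B^2}{D}=-u'F''>0,$$

which is (A2). ■

For this model, accuracy $\epsilon$ in the value function takes $O(\epsilon^{-1/4}\log(1/\epsilon))$ maximizations with the cubic scheme. The second-order bound for linear interpolation gives $O(\epsilon^{-1/2}\log(1/\epsilon))$. With degree $p$, and $m$ satisfying (2), the exponent falls to $1/(p+1)$.

## 5. Conclusions

In smooth concave problems with one continuous state and an interior policy, shape-preserving value function iteration with the splines constructed here converges on every sufficiently fine quasi-uniform mesh and retains their full accuracy. Preserving concavity bounds the slope of the computed policy, and that bound forces curvature errors to decay.

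The constants and the mesh threshold depend on the problem, including its discount factor. The proof does not cover binding constraints, nonconcave problems, several continuous states, or the quadratic spline of Schumaker (1983) used in Judd and Solnick's computations.
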